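\documentclass[graybox]{svmult}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\trace}{\operatorname{trace}}

\begin{document}

\title*{On the trade-off between coarse dimension and Krylov steps in two-level methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{We study the best coarse space of a given dimension $m$ for a two-level method with Krylov acceleration. Consider a real system of size $n$ whose matrix and one-level preconditioner have positive definite symmetric parts. We prove that there is a Galerkin coarse space of dimension at most $m$ with which GMRES, in exact arithmetic, solves the system for every right-hand side in at most $\lceil 24n/m\rceil$ steps. Spectral coarse spaces need $n-m$ steps when the smoother has distinct eigenvalues. Moreover, we determine the optimal number of steps for each such problem, up to absolute constants, from the Jordan structure of the smoother. The proof is topological and gives no efficient construction. When the matrix and the preconditioner are symmetric positive definite, we obtain an exact formula for the optimal worst-case error after any number of steps.}

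\section{Introduction}\label{sec:intro}

This paper studies how much a coarse space of prescribed dimension can achieve when a two-level method is accelerated by a Krylov method. Let $A\bu=\bff$ be a real system of size $n$, let $M$ be a one-level preconditioner, and let $G=I-M^{-1}A$. Let the columns of $P$ be a basis of the coarse space $V_c$, and let $R=P^\top$. A smoothing step followed by an exact coarse correction multiplies the error by
\begin{equation}\label{eq:T}
T=QG,\qquad Q=I-P(RAP)^{-1}RA .
\end{equation}
We assume throughout that $A+A^\top$ is positive definite, so that $Q$ is defined for every $V_c$. For $V_c=\{0\}$ we set $Q=I$.

The matrix preconditioned by the two-level method is $I-T$. We always apply one coarse correction to the initial guess. The error then lies in the $T$-invariant space $W:=\range Q$, and $k$ Krylov steps multiply it by $p(T)$, where $\deg p\le k$ and $p(1)=1$. Define
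\[
\nu(V_c):=\text{the degree of the minimal polynomial of }T|_W .
\]
If $M+M^\top$ is also positive definite, then $I-T$ is invertible.\footnote{If $T\by=\by$, then $\by\in W$ and $\bx:=M^{-1}A\by\in\ker Q=V_c$. Hence $\bx^\top M\bx=\bx^\top A\by=0$, and so $\bx=\by=0$.} In this case, $\nu(V_c)$ is the number of steps that GMRES needs, in exact arithmetic, to solve the system with the worst right-hand side.

We call $V_c$ \emph{spectral} if it is invariant under $G$. The standard example is the span of the $m$ slowest modes of the smoother. Ciaramella and Vanzan \cite{CV} asked which coarse space minimizes $\rho(T)$. They proved that the slowest modes need not be the answer, and observed numerically that optimized spaces can also give better preconditioners. We take up the corresponding question for the preconditioned method: {\bf how few Krylov steps suffice if the coarse space of dimension at most $m$ is chosen in the best possible way?}

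The optimality results that we know concern other quantities. For a symmetric positive definite (SPD) matrix $A$, eigenvectors of the symmetrized smoother minimize $\|T\|_A$ \cite{Brannick,XZ}; see \cite{GN} for spectral radii and condition numbers. For nonsymmetric problems, transfer operators built from eigenvectors are optimal in suitable norms \cite{Krzysik,NR}, and spectral deflation improves field-of-values bounds for GMRES \cite{SS}. In domain decomposition, the coarse spaces of \cite{GHS,GS} turn Schwarz methods into direct solvers, but their dimension is of the order of the number of interface unknowns or larger.

Our main result is that some $V_c$ of dimension at most $m$ always satisfies
\begin{equation}\label{eq:main}
\nu(V_c)\le\lceil 24\,n/m\rceil .
\end{equation}
This requires no symmetry, no diagonalizability and no relation between $A$ and $G$. If $G$ has distinct eigenvalues, then the order $n/m$ is optimal, while every spectral coarse space of dimension $m$ gives $n-m$. Thus, a spectral coarse space subtracts its dimension from the number of steps, and an optimal one divides by it. For general $G$, we show that the optimal number of steps is, up to absolute constants, the mean degree of the $m$ largest invariant polynomials of $G$.

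The closest earlier results come from other areas. For an unconstrained update of rank $m$, a trade-off like \eqref{eq:main} follows from Rosenbrock's theorem on state feedback \cite{Rosenbrock}. The difficulty in \eqref{eq:T} is the constraint $R=P^\top$. For an SPD matrix $A$, it forces $\|T\|_A\le\|G\|_A$ and confines the eigenvalues of $T|_W$ to the field of values of $G$ in the $A$-inner product, so they cannot be assigned at will. If $M$ is also symmetric, the attainable spectra are given by the theorem of Fan and Pall \cite{FP}. For general complex matrices, Li, Poon and Sze \cite{LPS} proved that there is a scalar compression of dimension $\lceil n/3\rceil$, which corresponds to $\nu=1$ and $m\approx 2n/3$. Finally, for SPD systems, block conjugate gradients with $m$ vectors can mimic a much larger deflation space \cite{Chen}. That method uses $m$ products with $A$ per step, whereas here a single vector is iterated.

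In Section \ref{sec:top}, we prove \eqref{eq:main} and its two-sided refinement. In Section \ref{sec:opt}, we consider the error before termination for an SPD matrix $A$. We compare optimal and spectral coarse spaces, solve the problem exactly when $M$ is SPD, and apply the result to the Poisson equation.

\section{A topological approach}\label{sec:top}

Let $a(\bx,\by):=\bx^\top A\by$. For a subspace $S\subseteq\R^n$, define
\[
W(S):=\{\by : a(\bs,\by)=0\ \text{ for all }\bs\in S\}.
\]
Since $a(\bx,\bx)>0$ for $\bx\ne0$, we have $\R^n=S\oplus W(S)$. We denote by $Q_S$ the projection onto $W(S)$ along $S$, and set $T_S:=Q_SG$. For $S=V_c$, these are the matrices in \eqref{eq:T}.

We will look for a matrix $U\in\R^{n\times r}$ and a scalar polynomial $q$ of degree $k$ such that
\begin{equation}\label{eq:orth}
(q(G)U)^\top A\,G^jU=0,\qquad j=0,\dots,k-1 .
\end{equation}
If the $r$ columns of $q(G)U$ are taken as coarse vectors, then $q(T)$ annihilates the $kr$ columns of $U,GU,\dots,G^{k-1}U$. The aim is to solve \eqref{eq:orth} with $kr$ equal to a fixed fraction of $n$. The polynomial cannot be fixed in advance. We first make the matrices in \eqref{eq:orth} nearly scalar, with $U$ depending continuously on $q$, and then choose $q$ so that their traces vanish.

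Let $\cU:=\{U\in\R^{N\times r}:U^\top U=I\}$. This is a compact analytic manifold, which we equip with the metric induced by the Frobenius inner product. For $C\in\R^{r\times r}$, let $C^\circ:=C-\frac1r\trace(C)I$.

\begin{lemma}[Directions of negative curvature]\label{lem:curv}
Let $k,r\ge1$, $N>(3k+1)r$ and $H_1,\dots,H_k\in\R^{N\times N}$. Define $f(U):=\sum_{i=1}^k\|(U^\top H_iU)^\circ\|_F^2$ on $\cU$. At every critical point with $f(U)>0$, the Hessian of $f$ has at least $k+1$ negative eigenvalues.
\end{lemma}

\begin{proof}
Let $U=[\bu_1,\dots,\bu_r]$ be such a point, and set $C_i:=U^\top H_iU$ and $Z_i:=C_i^\circ$. The space
\[
L:=\{\bx\in\R^N: U^\top\bx=0,\ \ U^\top H_i\bx=U^\top H_i^\top\bx=0\ \text{ for } i=1,\dots,k\}
\]
has dimension at least $N-(2k+1)r>kr$. Take a unit vector $\bx\in L$ and an index $j\le r$, and replace $\bu_j$ by $\bu_j\cos t+\bx\sin t$. This defines a curve in $\cU$ with initial velocity $\bx\bfe_j^\top$. Along this curve, the off-diagonal entries in row $j$ and column $j$ of $C_i$ are multiplied by $\cos t$. The entry $(j,j)$ becomes $(C_i)_{jj}\cos^2t+\bx^\top H_i\bx\,\sin^2t$, and the other entries do not change.

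Denote by $h_j(\bx)$ the Hessian form of $f$ evaluated at $\bx\bfe_j^\top$. Since $U$ is critical, $h_j(\bx)$ is the second derivative of $f$ along the curve at $t=0$, that is,
\[
h_j(\bx)=4\sum_{i=1}^k\Big[(Z_i)_{jj}\big(\bx^\top H_i\bx-(C_i)_{jj}\big)-\frac12\sum_{l\ne j}\big((Z_i)_{jl}^2+(Z_i)_{lj}^2\big)\Big].
\]
We have $\sum_j(Z_i)_{jj}=0$, and hence $\sum_j(Z_i)_{jj}(C_i)_{jj}=\sum_j(Z_i)_{jj}^2$. Summing over $j$ gives
\begin{equation}\label{eq:sum}
\sum_{j=1}^rh_j(\bx)=-4f(U)<0\qquad\text{for every unit vector }\bx\in L .
\end{equation}
Suppose that the Hessian has at most $k$ negative eigenvalues. Then each quadratic form $h_j$ is nonnegative on a subspace of $L$ of codimension at most $k$. Since $\dim L>kr$, these $r$ subspaces contain a common unit vector. This contradicts \eqref{eq:sum}.
\end{proof}

Adding up the effects of several variations is an idea from variational proofs of Tverberg's theorem \cite{Roudneff}. Liu \cite{Liu} uses a sum of second variations to find scalar compressions of rank two; see \cite{Weaver} for that problem in general rank. Here we need the number of descent directions, because it allows us to treat a $k$-dimensional family of problems at once.

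To do so, we adapt the argument used in \cite{Lee} to show that gradient descent avoids saddle points. We rely on three classical results.
\begin{itemize}\itemsep0em
\item[(i)] Every trajectory of the gradient flow of an analytic function on a compact analytic Riemannian manifold converges to a critical point \cite{Loj}.
\item[(ii)] Let $z$ be a fixed point of a smooth diffeomorphism $\Phi$, and let $D\Phi(z)$ have $s$ eigenvalues of modulus larger than one, counted with multiplicity. Then there are an open neighborhood $B$ of $z$ and an embedded $C^1$ disk of codimension $s$ that contains every point whose forward orbit stays in $B$ \cite[Theorem III.7]{Shub}.
\item[(iii)] Every continuous odd map from the unit sphere $\mathbb{S}^k\subset\R^{k+1}$ to $\R^k$ has a zero (the Borsuk--Ulam theorem).
\end{itemize}

\begin{lemma}[A common isotropic subspace]\label{lem:BU}
Let $k,r\ge1$ and $N>(3k+1)r$. Let $H_1(\bq),\dots,H_k(\bq)\in\R^{N\times N}$ depend linearly on $\bq\in\R^{k+1}$. Then there exist $\bq\in\mathbb{S}^k$ and $U\in\cU$ such that $U^\top H_i(\bq)U=0$ for $i=1,\dots,k$.
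\end{lemma}

\begin{proof}
Define $f_\bq(U):=\sum_i\|(U^\top H_i(\bq)U)^\circ\|_F^2$, and let $\varphi_t(\bq,U)$ be the flow of $-\operatorname{grad}f_\bq$ on $\cU$. The map $\Phi(\bq,U):=(\bq,\varphi_1(\bq,U))$ is a smooth diffeomorphism of $\mathbb{S}^k\times\cU$. Let $\mathcal{C}$ be the set of pairs $(\bq,U)$ such that $U$ is critical for $f_\bq$ and $f_\bq(U)>0$.

Each $z\in\mathcal{C}$ is a fixed point of $\Phi$. The derivative $D\Phi(z)$ is block triangular, with diagonal blocks $I$ and $\exp(-\operatorname{Hess}f_\bq(U))$. By Lemma \ref{lem:curv}, it has at least $k+1$ eigenvalues larger than one. Hence, (ii) gives a neighborhood $B_z$ and a disk $D_z$ with
\[
\dim D_z\le k+\dim\cU-(k+1)<\dim\cU .
\]
Countably many of these neighborhoods, $B_{z_1},B_{z_2},\dots$, cover $\mathcal{C}$. An orbit that converges to a point of $\mathcal{C}$ eventually stays in one of them. Its initial point therefore lies in $\bigcup_{l\ge1,\,j\ge0}\Phi^{-j}(D_{z_l})$. The projection of this set onto $\cU$ is a countable union of $C^1$ images of disks of dimension less than $\dim\cU$, so it has measure zero. Choose $U_0\in\cU$ outside this projection, and set $U_t(\bq):=\varphi_t(\bq,U_0)$.

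By (i) and the choice of $U_0$, the value $f_\bq(U_t(\bq))$ decreases to zero as $t\to\infty$ for \emph{every} $\bq\in\mathbb{S}^k$. By Dini's theorem, the convergence is uniform in $\bq$. Moreover, $f_{-\bq}=f_\bq$ implies $U_t(-\bq)=U_t(\bq)$. Thus, the continuous map
\[
\mathbb{S}^k\ni\bq\mapsto\Big(\trace\big(U_t(\bq)^\top H_i(\bq)U_t(\bq)\big)\Big)_{i=1}^k\in\R^k
\]
is odd, and by (iii) it has a zero $\bq_t$. At this zero,
\[
\sum_{i=1}^k\|U_t(\bq_t)^\top H_i(\bq_t)U_t(\bq_t)\|_F^2=f_{\bq_t}(U_t(\bq_t)),
\]
and the right-hand side tends to zero as $t\to\infty$. Any accumulation point of $(\bq_t,U_t(\bq_t))$ has the required property.
\end{proof}

We can now solve \eqref{eq:orth}. We must exclude solutions in which $U$ consists of eigenvectors, since their Krylov space is too small.

\begin{lemma}[One block of coarse vectors]\label{lem:block}
Let $k,r\ge1$ and $n>3kr+k+r$. Assume that $\bw,G^\top\bw,\dots,(G^\top)^{n-1}\bw$ span $\R^n$ for some $\bw$. Then \eqref{eq:orth} has a solution with $\deg q=k$ such that the spaces
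\[
V_1:=\range q(G)U,\qquad \cK:=\range\,[U,GU,\dots,G^{k-1}U]
\]
satisfy $\dim V_1=r$, $\dim\cK=kr$ and $\cK\subseteq W(V_1)$.
\end{lemma}

\begin{proof}
The space $L:=\{\bx:\bw^\top G^j\bx=0,\ j=0,\dots,k-1\}$ has dimension $N=n-k>(3k+1)r$. For every nonzero polynomial $q$ of degree at most $k$, the matrix $q(G)$ is injective on $L$. Indeed, if $\bx\in L$ and $q(G)\bx=0$, then every $G^j\bx$ is a combination of $\bx,\dots,G^{k-1}\bx$. Hence $\bw^\top G^j\bx=0$ for all $j$, and $\bx=0$.

Let the columns of $J$ be a basis of $L$, and identify $q$ with its coefficient vector $\bq\in\R^{k+1}$. Apply Lemma \ref{lem:BU} to $H_i(\bq):=J^\top q(G)^\top AG^{i-1}J$, and multiply the resulting matrix by $J$. We obtain a solution of \eqref{eq:orth} with $q\ne0$, $\rank U=r$ and $\range U\subseteq L$. Injectivity gives $\dim V_1=r$. Equation \eqref{eq:orth} means that $\cK\subseteq W(V_1)$, so $V_1\cap\cK=\{0\}$. In particular $\deg q=k$, since otherwise $V_1\subseteq\cK$.

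Finally, suppose that $\sum_{j=0}^lG^jU\mathbf{c}_j=0$ with $l<k$ and $\mathbf{c}_l\ne0$. Multiplication by $G^{k-l}$ gives $G^kU\mathbf{c}_l\in\cK$. Then $q(G)U\mathbf{c}_l$ is a nonzero vector in $V_1\cap\cK$, which is impossible. Hence $\dim\cK=kr$.
\end{proof}

One block takes care of a fixed fraction of $\R^n$. We treat the remainder with blocks of decreasing size.

\begin{lemma}[Exhausting the space]\label{lem:all}
Let $k,m\ge1$ and $24n\le km$. For every $A$ with $A+A^\top$ positive definite and every $G\in\R^{n\times n}$, there is a $V_c$ with $\dim V_c\le m$ and $\nu(V_c)\le k$.
\end{lemma}

\begin{proof}
We use induction on $k+m$, for all $n$ at once. If $n\le k$, take $V_c=\{0\}$, and if $n\le m$, take $V_c=\R^n$. Otherwise $k,m>24$. By the induction hypothesis, we may also assume that $24n>(k-1)m$. Set
\[
k_1:=\lfloor (k-1)/10\rfloor\ge2,\qquad r:=\lfloor m/10\rfloor\ge2,\qquad n':=n-(k_1+1)r .
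\]
Then $24n>100k_1r$, and so
\begin{equation}\label{eq:size1}
n>4k_1r\ge3k_1r+k_1+r .
\end{equation}
Since $k\le10k_1+10$ and $m\le10r+9$, we also have
\[
km-(k-k_1)(m-r)\le19k_1r+9k_1+10r\le24(k_1+1)r,
\]
and therefore
\begin{equation}\label{eq:size2}
24n'\le(k-k_1)(m-r).
\end{equation}

The condition $\nu(V_c)\le k$ means that $Q,TQ,\dots,T^kQ$ are linearly dependent. The subspaces of a given dimension form a compact set, on which $Q$ is continuous. Hence, for fixed $A$, the set of matrices $G$ for which the assertion holds is closed. The matrices that satisfy the hypothesis of Lemma \ref{lem:block} are dense, because $\det[\bfe_1,G^\top\bfe_1,\dots,(G^\top)^{n-1}\bfe_1]$ is a nonzero polynomial in $G$. We may thus assume that $G$ is one of them. By \eqref{eq:size1}, Lemma \ref{lem:block} applies with $k_1$ and $r$, and gives $U$, $q$, $V_1$ and $\cK$.

Let $S:=V_1\oplus\cK$. The space $X:=W(S)$ has dimension $n'$. By \eqref{eq:size2}, the induction hypothesis applies to the form $a$ and the operator $Q_SG$ restricted to $X$, written in any basis of $X$. It gives a coarse space $V'\subseteq X$ with $\dim V'\le m-r$. The corresponding two-level operator $T'$ acts on $Y:=X\cap W(V')$, where it is annihilated by a nonzero polynomial $\tilde q$ of degree at most $k-k_1$. By the definition of $T'$,
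\begin{equation}\label{eq:quot}
G\by-T'\by\in V'+S\qquad\text{for all }\by\in Y .
\end{equation}

For each $\bv\in V'$, there is a unique $\sigma(\bv)\in S$ such that $a(\bv+\sigma(\bv),\bs)=0$ for all $\bs\in S$. The map $\sigma$ is linear, and it vanishes if $A$ is symmetric. Define
\[
V_c:=V_1\oplus\{\bv+\sigma(\bv):\bv\in V'\},\qquad\dim V_c=r+\dim V'\le m .
\]
We have $\cK\subseteq W(V_c)$ by \eqref{eq:orth} and the definition of $\sigma$. We also have $Y\subseteq W(V_c)$, because $V_c\subseteq V'+S$. Since $\cK\cap Y=\{0\}$ and $\dim\cK+\dim Y=n-\dim V_c$, it follows that $W=W(V_c)=\cK\oplus Y$. In particular, $QS=\cK$. Moreover, $QV'\subseteq\cK$, since $Q\bv=-Q\sigma(\bv)$ for $\bv\in V'$.

From $G\cK\subseteq S$ we get $T\cK\subseteq\cK$. Furthermore, $T^jU=G^jU=QG^jU$ for $j<k_1$, and $T^{k_1}U=QG^{k_1}U$. Hence $q(T)U=Qq(G)U=0$, and $q(T)$ vanishes on $\cK$. Applying $Q$ to \eqref{eq:quot} gives $T\by-T'\by\in\cK$ for $\by\in Y$, so that $\tilde q(T)W\subseteq\cK$. Thus $q(T)\tilde q(T)$ vanishes on $W$, and $\nu(V_c)\le k$.
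\end{proof}

Let us now return to the question of Section \ref{sec:intro}. By the rational canonical form, $\R^n$ is a direct sum of $G$-cyclic subspaces whose minimal polynomials $\psi_1,\psi_2,\dots$ satisfy $\psi_{j+1}\mid\psi_j$. We continue this sequence with $\psi_j=1$, and set $d_j:=\deg\psi_j$. Equivalently, $d_j$ is the sum, over the distinct complex eigenvalues of $G$, of the size of the $j$th largest Jordan block. Define
\[
\delta_m:=\frac{d_1+\dots+d_m}{m}\le\frac nm,\qquad \nu_m:=\min_{\dim V_c\le m}\nu(V_c).
\]
Notice that $\delta_m=n/m$ if no eigenvalue of $G$ has geometric multiplicity larger than $m$.

\begin{theorem}[Coarse dimension versus Krylov steps]\label{thm:main}
Let $A+A^\top$ be positive definite, let $G\in\R^{n\times n}$ be arbitrary, and let $1\le m<n$.
\begin{itemize}\itemsep0em
\item[{\rm(A)}] Let $S$ be a spectral coarse space of dimension $\ell$. There exist $V_c\subseteq S$ with $\dim V_c\le m$ and a real monic polynomial $q$ of degree at most $\lceil24\ell/m\rceil$, whose roots are eigenvalues of $T$, such that
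\begin{equation}\label{eq:emul}
q(T)\,p(T)\,Q=q(T)\,p(T_S)\,Q_S\qquad\text{for every polynomial }p .
\end{equation}
\item[{\rm(B)}] $\frac13\,\delta_m\le\nu_m\le\lceil24\,\delta_m\rceil\le\lceil24\,n/m\rceil$.
\item[{\rm(C)}] $\nu_m\le1+\lceil24\rank(G)/m\rceil$.
\item[{\rm(D)}] Every spectral coarse space $S$ with $\dim S\le m$ has $\nu(S)\ge d_1-m$.
\end{itemize}
\end{theorem}

\begin{proof}
If $S$ is spectral, then $Q_SG=Q_SGQ_S=T_SQ_S$, and hence
\begin{equation}\label{eq:spec}
p(T_S)Q_S=Q_S\,p(G)\qquad\text{for every polynomial }p .
\end{equation}

Point (A). If $\ell=0$, take $V_c=\{0\}$ and $q=1$. Otherwise, apply Lemma \ref{lem:all} with $k=\lceil24\ell/m\rceil$ to the restrictions of $a$ and $G$ to $S$. This gives $V_c\subseteq S$. The projection $Q$ maps $S$ onto $S\cap W$ along $V_c$, so $T|_S$ is the two-level operator of the restricted problem. Let $q$ be the minimal polynomial of $T$ on $S\cap W$. Then $\deg q\le k$ and $q(T)Q$ vanishes on $S$.

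Since $V_c\subseteq S$, we have $QQ_S=Q_SQ=Q_S$. It follows that $q(T)Q=q(T)QQ_S=q(T)Q_S$ and $Q_ST=Q_SG=T_SQ_S$. Therefore,
\[
q(T)p(T)Q=q(T)Q\,p(T)Q=q(T)Q_S\,p(T)Q=q(T)p(T_S)Q_S .
\]

Points (B) and (C), upper bounds. Given a real polynomial $p\ne0$, apply (A) to $S=\range p(G)$. By \eqref{eq:spec}, the right-hand side of \eqref{eq:emul} vanishes. Hence
\begin{equation}\label{eq:rank}
\nu_m\le\deg p+\lceil24\rank(p(G))/m\rceil .
\end{equation}
The choice $p(z)=z$ gives (C). For $p=\psi_{m+1}$, the rank of $p(G)$ is $\sum_{j\le m}(d_j-d_{m+1})=m(\delta_m-d_{m+1})$. Then \eqref{eq:rank} gives $\nu_m\le\lceil24\delta_m\rceil-23d_{m+1}$.

Point (B), lower bound. Let $\dim V_c\le m$ and $\nu:=\nu(V_c)$. Since $m<n$, we have $\nu\ge1$. Let $\bx_1,\dots,\bx_m$ generate the first $m$ cyclic subspaces, with $\bx_j=0$ if $d_j=0$. The space $Y:=TV_c+\operatorname{span}\{Q\bx_1,\dots,Q\bx_m\}$ lies in $W$ and has dimension at most $2m$. Hence,
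\[
X:=V_c+Y+TY+\dots+T^{\nu-1}Y
\]
is invariant under $T$. Since $\range(G-T)\subseteq V_c$, it is also invariant under $G$. It contains every $\bx_j$, because $\bx_j-Q\bx_j\in V_c$. Thus $m\delta_m\le\dim X\le m+2m\nu\le3m\nu$.

Point (D). If $p(T_S)Q_S=0$, then $\range p(G)\subseteq S$ by \eqref{eq:spec}. The product of $p$ and the characteristic polynomial of $G|_S$ then annihilates $G$. Hence $\nu(S)+m\ge d_1$.
\end{proof}

The lower bound in (B) rests on a block Krylov inclusion similar to \cite[Theorem 3.2]{Chen}, and it does not use $R=P^\top$. Consequently, optimizing the restriction independently of the prolongation can reduce the termination step by at most an absolute constant factor.

Point (C) is the form suited to domain decomposition. For the block Jacobi method, $M+M^\top$ is positive definite, and $\rank G$ is at most the number $n_\Gamma$ of unknowns coupled to another block. Hence, some coarse space of dimension at most $m$ makes GMRES terminate within $1+\lceil24n_\Gamma/m\rceil$ steps, whatever the coefficients and the partition are. Up to the constant, this interpolates between the one-level bound $n_\Gamma+1$ and the direct solver obtained with $V_c=\range G$.

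We have not optimized the constant $24$. The proof gives no efficient algorithm for computing $V_c$, and no sparsity of $P$. Moreover, termination in exact arithmetic does not by itself describe the convergence observed at a given tolerance \cite{CLS}. We consider the error before termination in the next section.

\section{Optimizing the error after a given number of steps}\label{sec:opt}

From now on, $A$ is SPD, so that $Q$ is an $A$-orthogonal projection. Define
\[
E_k(V_c):=\min\{\|p(T)Q\|_A:\ p\text{ real},\ \deg p\le k,\ p(1)=1\}.
\]
This is the error reduction guaranteed by the best polynomial acceleration of degree $k$. It also bounds the relative residual of GMRES for $I-T$ in the $A$-inner product. Let $E_k^{\rm opt}(m)$ be the infimum of $E_k$ over all coarse spaces of dimension at most $m$, and let $E_k^{\rm sp}(m)$ be the infimum over the spectral ones. The next result compares $m$ optimal vectors with a larger number of eigenvectors. The smoother may be nonsymmetric.

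\begin{theorem}[Comparison with larger spectral coarse spaces]\label{thm:comp}
Let $A$ be SPD, $1\le m<n$ and $k,\ell\ge0$.
\begin{itemize}\itemsep0em
\item[{\rm(A)}] If $\gamma:=\|G\|_A<1$, then
\[
E^{\rm opt}_{k+d}(m)\le\Gamma^d\,E_k^{\rm sp}(\ell),\qquad d:=\lceil24\ell/m\rceil,\quad\Gamma:=\max\Big\{1,\frac{2\gamma}{1-\gamma}\Big\}.
\]
\item[{\rm(B)}] If $A^{1/2}GA^{-1/2}=X\Lambda X^{-1}$ with $\Lambda$ diagonal (possibly complex) and $\kappa:=\|X\|_2\|X^{-1}\|_2$, then
$E_k^{\rm sp}((k+1)m)\le\kappa^2E_k^{\rm opt}(m)$.
\end{itemize}
\end{theorem}

\begin{proof}
Point (A). Let $S$ be spectral with $\dim S\le\ell$, and take $V_c$ and $q$ from Theorem \ref{thm:main}(A). Since $\|T\|_A\le\gamma$, the roots of $q$ have modulus at most $\gamma$. Hence $\|q(T)\|_A/|q(1)|\le\Gamma^d$. It remains to use \eqref{eq:emul} with the polynomial $p$ that attains $E_k(S)$.

Point (B). Set $\ell:=(k+1)m$. We may assume that $\ell<n$. Let $\dim V_c\le m$, and let $p$ attain $E_k(V_c)$. By induction on $j$, the range of $T^jQ-G^j$ lies in $V_c+GV_c+\dots+G^jV_c$. Thus $p(T)Q-p(G)$ has rank at most $\ell$, and the $(\ell+1)$th singular value of $Xp(\Lambda)X^{-1}$ is at most $E_k(V_c)$.

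Let $t$ be the $(\ell+1)$th largest of the numbers $|p(\lambda_j)|$, where the $\lambda_j$ are the eigenvalues of $G$. Then $t\le\kappa E_k(V_c)$. The eigenvalues with $|p(\lambda_j)|>t$ form a set closed under conjugation, so they define a real invariant subspace $S$ with $\dim S\le\ell$. The matrix $p(G)$ is the sum of a matrix with range in $S$ and a matrix of $A$-norm at most $\kappa t$. By \eqref{eq:spec}, $E_k(S)\le\kappa t\le\kappa^2E_k(V_c)$.
\end{proof}

For example, suppose that the hypotheses of both points hold, and order the $\lambda_j$ by decreasing modulus. Then (A) and $p(z)=z^k$ give $E_{k+d}^{\rm opt}(m)\le\kappa\,\Gamma^d|\lambda_{\ell+1}|^k$. At the price of $d$ steps and the factor $\Gamma^d$, the rate $|\lambda_{m+1}|$ of the standard spectral coarse space is replaced by $|\lambda_{\ell+1}|$, with no increase of the coarse dimension.

If $M$ is also SPD, the problem can be solved exactly. Let $0<\theta_1\le\dots\le\theta_n$ be the eigenvalues of $M^{-1}A$, with $A$-orthonormal eigenvectors $\bv_j$. The operator $(I-T)|_W$ is the $A$-orthogonal compression of $M^{-1}A$ to $W$. Denoting its eigenvalues by $\mu_1\le\mu_2\le\dots$, we have
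\begin{equation}\label{eq:minmax}
E_k(V_c)=\min_{p\in\mathcal{P}_k}\max_j|p(\mu_j)|,\qquad\mathcal{P}_k:=\{p:\deg p\le k,\ p(0)=1\}.
\end{equation}
This is the worst-case relative energy error after $k$ conjugate gradient steps \cite{Greenbaum}. The right-hand side of \eqref{eq:minmax} is continuous in the positive nodes $\mu_j$.\footnote{It is upper semicontinuous, as an infimum of continuous functions. It vanishes if there are at most $k$ distinct nodes. Near any other configuration, the minimizing polynomials stay bounded, which gives lower semicontinuity.} The next theorem combines \eqref{eq:minmax} with the converse of Cauchy interlacing due to Fan and Pall \cite{FP}, which we prove in a form that exhibits the coarse vectors.

\begin{theorem}[The symmetric case]\label{thm:sym}
Let $A$ and $M$ be SPD, and let $1\le m<n$.
\begin{itemize}\itemsep0em
\item[{\rm(A)}] For every $k\ge0$,
\[
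E_k^{\rm opt}(m)=\min_{p\in\mathcal{P}_k}\ \max_{1\le j\le n-m}\ \min_{\theta_j\le x\le\theta_{j+m}}|p(x)| .
\]
The optimum is attained by coarse vectors of the form $\bp_i=\sum_{j\equiv i\ ({\rm mod}\ m)}w_j\bv_j$, $i=1,\dots,m$.
\item[{\rm(B)}] There is a $V_c$ of dimension $m$ such that all eigenvalues of $(I-T)|_W$ belong to $\{\theta_{m+1},\theta_{2(m+1)},\theta_{3(m+1)},\dots\}$. In particular, $\nu_m\le\lfloor n/(m+1)\rfloor$, with equality if the $\theta_j$ are distinct.
\end{itemize}
\end{theorem}

\begin{proof}
Point (A). If $\dim V_c\le m$, Cauchy interlacing gives $\mu_j\in[\theta_j,\theta_{j+m}]$ for $j\le n-m$. Conversely, choose any $x_j\in[\theta_j,\theta_{j+m}]$, $j=1,\dots,n-m$. We show that these numbers are the eigenvalues of $(I-T)|_W$ for a coarse space of the stated form. Point (A) then follows from \eqref{eq:minmax}, and the optimum is attained by continuity and compactness.

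Assume first that the $\theta_j$ are distinct. Let $J_i:=\{j\le n:j\equiv i\ ({\rm mod}\ m)\}$, and let $J_i'$ be $J_i$ without its largest element. The numbers $x_l$, $l\in J_i'$, interlace the numbers $\theta_j$, $j\in J_i$. Hence, we can define real weights by
\[
w_j^2:=\frac{\prod_{l\in J_i'}(\theta_j-x_l)}{\prod_{l\in J_i\setminus\{j\}}(\theta_j-\theta_l)}\ge0,\qquad j\in J_i .
\]
A partial fraction expansion gives
\[
\sum_{j\in J_i}\frac{w_j^2}{z-\theta_j}=\frac{\prod_{l\in J_i'}(z-x_l)}{\prod_{j\in J_i}(z-\theta_j)},
\]
and in particular $\|\bp_i\|_A=1$. By Cramer's rule, the left-hand side multiplied by $\prod_{j\in J_i}(z-\theta_j)$ is the characteristic polynomial of the compression of $M^{-1}A$ to the $A$-orthogonal complement of $\bp_i$ in $\operatorname{span}\{\bv_j\}_{j\in J_i}$. This compression therefore has the eigenvalues $x_l$, $l\in J_i'$. The operator $(I-T)|_W$ is the direct sum of these $m$ compressions. If some $\theta_j$ coincide, perturb the $\theta_j$ and the $x_j$, and pass to a convergent subsequence of the bounded weights.

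Point (B). Choose $x_j:=\theta_l$, where $l$ is the multiple of $m+1$ in $\{j,\dots,j+m\}$. If the $\theta_j$ are distinct, then the $\lfloor n/(m+1)\rfloor$ intervals $[\theta_1,\theta_{m+1}]$, $[\theta_{m+2},\theta_{2m+2}],\dots$ are disjoint. For every $V_c$ with $\dim V_c\le m$, each of them contains some $\mu_j$.
\end{proof}

The vectors $\bp_i$ extend the combination $\bv_1+\varepsilon\bv_2$ of \cite{CV}: each of them mixes every $m$th mode. If $\theta_n\le1$, then $\operatorname{span}\{\bv_1,\dots,\bv_m\}$ minimizes both $\rho(T)$ and $\|T\|_A$, by interlacing. Even in this case, it can be far from optimal for conjugate gradients.

To see this, let $\theta_j=\tau^{n-j}$ with $0<\tau<1$. Suppose that $k+1$ of the $\mu_j$ have consecutive ratios at most $\tau$. Lagrange interpolation at these nodes, evaluated at zero, gives $E_k(V_c)\ge(1-\tau)^k/(1+k\tau)$. Hence, for any fixed tolerance in $(0,1)$ and sufficiently small $\tau$, every spectral coarse space of dimension $m$ needs $n-m$ steps, and the best coarse space needs exactly $\lfloor n/(m+1)\rfloor$. In particular, the worst-case order $n/m$ in \eqref{eq:main} cannot be improved by asking only for a fixed tolerance.

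Finally, consider the model problem of \cite{CV}, namely $-\Delta u+c\,(\partial_xu+\partial_yu)=f$ in $(0,1)^2$ with Dirichlet conditions. We use centered differences with mesh size $h$, and the damped Jacobi smoother. The symmetric part of $A$ is the discrete Laplacian, and $M$ is a positive multiple of $I$. By Theorem \ref{thm:main}, for any $\alpha\in(0,1)$, a coarse space of dimension at most $\lceil\alpha n\rceil$ makes GMRES terminate within $\lceil24/\alpha\rceil$ steps, for all $h$ and all $c$.

For $c=0$, we can also bound the whole convergence curve. Thinning the spectrum as in Theorem \ref{thm:sym}(B) brings forward the superlinear phase of conjugate gradients analyzed in \cite{BK}.

\begin{corollary}[The Poisson equation]\label{cor:poisson}
Let $c=0$, let the damping parameter be $1/2$, and let $1\le m<n$.
\begin{itemize}\itemsep0em
\item[{\rm(A)}] The coarse space of Theorem \ref{thm:sym}(B) satisfies $E_k(V_c)\le4\cdot2^{-k^2mh^2/4}$ for all $k$.
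\item[{\rm(B)}] If $h\to0$ and $mh^2\to\alpha\in(0,1/8]$, then $S:=\operatorname{span}\{\bv_1,\dots,\bv_m\}$ satisfies $\liminf E_k(S)\ge e^{-4k\sqrt\alpha}$ for every fixed $k$.
\end{itemize}
\end{corollary}

\begin{proof}
The eigenvalues of $M^{-1}A$ are $\frac12\big(\sin^2\frac{i\pi h}2+\sin^2\frac{j\pi h}2\big)\in(0,1)$, for $1\le i,j<1/h$. Each lies between $(i^2+j^2)h^2/2$ and $\pi^2(i^2+j^2)h^2/8$.

Point (A). Counting lattice points in a quarter disk shows that at most $\pi t/(2h^2)$ eigenvalues lie in $(0,t]$. Hence $\vartheta_i:=\theta_{i(m+1)}\ge2imh^2/\pi$. Let $s:=\lfloor k^2mh^2/4\rfloor$. The claim is trivial if $s=0$, and $E_k(V_c)=0$ if $k(m+1)>n$. In the remaining case, $kmh^2<1$, and so $1\le s<k$.

The Chebyshev polynomial $\chi(x):=\cos(k\arccos(1-2x))$ belongs to $\mathcal{P}_k$, and $|\chi|\le1$ on $[0,1]$. Its zeros $\xi_i=\sin^2\frac{(2i-1)\pi}{4k}$ satisfy
\[
\frac{\xi_i}{\vartheta_i}\le\frac{i\,\pi^3}{8k^2mh^2}\le\frac is\le1,\qquad i=1,\dots,s .
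\]
Define $p\in\mathcal{P}_k$ by replacing the factors $1-x/\xi_i$ of $\chi$ by $1-x/\vartheta_i$, for $i\le s$. Then $p$ vanishes at $\vartheta_1,\dots,\vartheta_s$. For $x\in[\vartheta_s,1]$ and $i\le s$, we have $|1-x/\vartheta_i|\le(\xi_i/\vartheta_i)\,|1-x/\xi_i|$. Therefore $|p(x)|\le s!/s^s\le2^{1-s}$ on this interval, and the claim follows from \eqref{eq:minmax}.

Point (B). At least $(4\alpha/\pi+o(1))h^{-2}$ eigenvalues lie in $(0,2\alpha]$, which is more than $m$ for small $h$. Hence, all eigenvalues larger than $2\alpha$ remain after the coarse correction, and they become dense in $[2\alpha,1]$. Apply the continuity of \eqref{eq:minmax} at the $k+1$ Chebyshev extremal points of this interval. Since $2\alpha\le1/4$, we obtain
\[
\liminf E_k(S)\ge\Big(\frac{1-\sqrt{2\alpha}}{1+\sqrt{2\alpha}}\Big)^k\ge e^{-4k\sqrt\alpha}.
\]
\end{proof}

Thus, on fine meshes with a fixed coarsening ratio $\alpha\le1/8$, the spectral coarse space needs at least of order $\alpha^{-1/2}\log(1/\varepsilon)$ conjugate gradient steps to guarantee a small tolerance $\varepsilon$. The coarse space of Theorem \ref{thm:sym}(B) has the same dimension, does not depend on $\varepsilon$, and needs only $O\big(\alpha^{-1/2}\sqrt{\log(1/\varepsilon)}\big)$ steps.

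\begin{thebibliography}{99}

\bibitem{BK} B. Beckermann and A. B. J. Kuijlaars. Superlinear convergence of conjugate gradients. \emph{SIAM J. Numer. Anal.}, 39:300--329, 2001.

\bibitem{Brannick} J. Brannick, F. Cao, K. Kahl, R. Falgout, and X. Hu. Optimal interpolation and compatible relaxation in classical algebraic multigrid. arXiv:1703.10240, 2017.

\bibitem{CLS} E. Carson, J. Liesen, and Z. Strako\v{s}. Towards understanding CG and GMRES through examples. arXiv:2211.00953, 2022.

\bibitem{Chen} T. Chen, C. Huber, E. Lin, and H. Zaid. Preconditioning without a preconditioner using randomized block Krylov subspace methods. arXiv:2501.18717, 2025.

\bibitem{CV} G. Ciaramella and T. Vanzan. On the asymptotic optimality of spectral coarse spaces. arXiv:2103.09598, 2021.

\bibitem{FP} K. Fan and G. Pall. Imbedding conditions for Hermitian and normal matrices. \emph{Canad. J. Math.}, 9:298--304, 1957.

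\bibitem{GHS} M. J. Gander, L. Halpern, and K. Santugini-Repiquet. On optimal coarse spaces for domain decomposition and their approximation. In \emph{Domain Decomposition Methods in Science and Engineering XXIV}. Springer, 2018.

\bibitem{GS} M. J. Gander and B. Song. Complete, optimal and optimized coarse spaces for additive Schwarz. In \emph{Domain Decomposition Methods in Science and Engineering XXIV}. Springer, 2018.

\bibitem{GN} L. Garc\'ia Ramos and R. Nabben. On optimal algebraic multigrid methods. arXiv:1906.01381, 2019.

\bibitem{Greenbaum} A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math.}, 33:181--193, 1979.

\bibitem{Krzysik} O. A. Krzysik, B. S. Southworth, G. A. Wimmer, A. Ali, J. Brannick, and K. Kahl. Optimal transfer operators in algebraic two-level methods for nonsymmetric and indefinite problems. arXiv:2505.05598, 2025.

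\bibitem{Lee} J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. In \emph{Conference on Learning Theory}, pages 1246--1257, 2016.

\bibitem{LPS} C.-K. Li, Y.-T. Poon, and N.-S. Sze. Condition for the higher rank numerical range to be non-empty. \emph{Linear Multilinear Algebra}, 57:365--368, 2009.

\bibitem{Liu} B. Liu. Rank-two scalar compressions and the dimension threshold for a correctable qubit. arXiv:2612.14414, 2026.

\bibitem{Loj} S. {\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In \emph{Seminari di Geometria 1982--1983}, pages 115--117. Universit\`a di Bologna, 1984.

\bibitem{NR} R. Nabben and L. Rooch. Optimal transfer operators for nonsymmetric two-grid methods. arXiv:2604.21648, 2026.

\bibitem{Rosenbrock} H. H. Rosenbrock. \emph{State-Space and Multivariable Theory}. Nelson, 1970.

\bibitem{Roudneff} J.-P. Roudneff. Partitions of points into simplices with $k$-dimensional intersection. Part I: The conic Tverberg's theorem. \emph{European J. Combin.}, 22:733--743, 2001.

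\bibitem{Shub} M. Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.

\bibitem{SS} N. Spillane and D. B. Szyld. Improved polynomial bounds and acceleration of GMRES by solving a min-max problem on rectangles, and by deflating. arXiv:2504.05723, 2025.

\bibitem{Weaver} N. Weaver. The ``quantum'' Tur\'an problem for operator systems. arXiv:1802.07394, 2018.

\bibitem{XZ} J. Xu and L. Zikatanov. Algebraic multigrid methods. \emph{Acta Numer.}, 26:591--721, 2017.

\end{thebibliography}

\end{document}
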